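# A Short Proof for Multi-Period Mean-Variance Portfolio Selection with Uncertain Exit Time and Serially Correlated Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zhang and Li's (2012) formulas for the optimal strategy and the efficient frontier of a multi-period mean-variance problem with an exogenous exit time. The returns may have arbitrary serial dependence, provided that their conditional covariance matrices are finite and nonsingular, and the last date must be reached with positive probability. First, we identify the two recursive coefficients in the formulas as the first two conditional moments of one random variable. Next, a change of variables splits the exit wealth of every admissible strategy into orthogonal terms, which gives its mean and variance at once. Finally, we maximize a quadratic function of one real variable. No auxiliary problem, multiplier, or Bellman equation is needed. The proof also yields existence and uniqueness, and it extends to exit times that depend on the market.

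## 1. Introduction

Mean-variance portfolio selection, which goes back to Markowitz [1], weighs the expected wealth of an investor against its variance. Over several periods the variance obstructs a direct use of dynamic programming. Li and Ng [2] overcame this for independent returns by embedding the problem in a family of quadratic control problems.

Later work relaxed the assumptions on the returns and on the horizon. Xu and Li [3] allowed serial correlation for one risky asset, and Guo and Hu [4] allowed a random exit time. Zhang and Li [5] combined the two features and obtained the optimal strategy and the efficient frontier for several risky assets. Their proof embeds the problem, solves a Bellman equation, runs two further recursions for the moments of the optimal wealth, and then determines the embedding parameter. Sikaria et al. [6] followed the same route when applying the result with Bayesian forecasts. Keykhaei [7] used Lagrange duality and dynamic programming in a regime-switching market. Cui et al. [8] avoided the embedding, for independent returns, by dynamic programming on an enlarged state space, and Yi et al. [9] adapted this mean-field method to a random exit time.

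A second line of research is geometric. Hansen and Richard [10] described the frontier by orthogonal projections; see also Fontana and Schweizer [11] and Černý [12]. In a dynamic market these projections still have to be computed. Schweizer [13] and Černý and Kallsen [14] did so for quadratic hedging by backward regressions, and Černý et al. [15] developed a general theory without a riskless asset. Closest to our argument, Leippold et al. [16] decomposed the optimal policy for a fixed horizon into a minimum second moment strategy and one orthogonal strategy for each period.

In this paper we prove the main result of Zhang and Li [5, Theorems 4.2 and 5.1, with (4.16)–(4.17)] without solving any dynamic optimization problem. Under assumptions (A1) and (A2) below, we show that a linear change of the control, from $U$ to $v$, gives
$$E(\text{exit wealth})=\lambda_0x_0+\langle b,v\rangle,\qquad E(\text{exit wealth}^2)=\omega_0x_0^2+\|v\|^2$$
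for *every* admissible strategy, with an explicit inner product and an explicit process $b$. The optimal $v$ is then a multiple of $b$. This one calculation replaces the embedding theorems, the Bellman induction, the moment recursions, and the equation for the embedding parameter. It also settles integrability, existence, and uniqueness, and it needs no projection or hedging theorem.

The ingredients have precedents. Our variable $Y_t$ is a random-horizon version of the products in [13, 14], and our orthogonal decomposition is of the type found in [10, 16]. Measuring a control by its deviation from a feedback rule is the classical completion of squares in linear-quadratic control [17]. Our contribution is to combine these ideas into a direct proof, which uses no result from the cited works.

Section 2 sets up the model. Section 3 computes the two moments of the exit wealth, and Section 4 deduces the optimal strategy and the efficient frontier. Section 5 treats market-dependent exit times, Section 6 works out an example, and Section 7 concludes.

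## 2. Modeling

Market information is described by a filtration $\mathcal F_0\subset\cdots\subset\mathcal F_T$ with $\mathcal F_0$ trivial. We write $E_t$ for expectation given $\mathcal F_t$, and $E=E_0$. As usual, $E_t(X)$ is defined whenever $X\ge0$ or $E_t|X|<\infty$. Relations between random variables hold almost surely.

Between times $t$ and $t+1$, the riskless asset has a constant gross return $r_t^0>0$, and the $n$ risky assets have an $\mathcal F_{t+1}$-measurable vector $e_t$ of excess returns. A *strategy* is a sequence $U=(U_0,\dots,U_{T-1})$, where the $\mathcal F_t$-measurable vector $U_t\in\mathbb R^n$ lists the amounts held in the risky assets. Starting from $x_0\in\mathbb R$, wealth evolves by
$$x_{t+1}=r_t^0x_t+e_t'U_t,\qquad t=0,\dots,T-1. \tag{2.1}$$

The investor exits at time $\sigma=T\wedge\tau$, where $\tau$ is a random positive integer. Let $I_t$ be the indicator of $\{\sigma=t\}$ and let $p_t=\Pr\{\sigma=t\}$, so that $p_0=0$. We assume the following.

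**(A1)** For each $t$, $E_t|e_t|^2<\infty$ and the conditional covariance matrix $\operatorname{Cov}_t(e_t)$ is positive definite.

**(A2)** The exit time is independent of $\mathcal F_T$, and $p_T>0$.

These express the nondegeneracy of returns and the exogeneity of the exit time in [5]. The condition $p_T>0$ is implicit there, since otherwise the formulas divide by zero. Nothing is assumed about the dependence between periods.

A strategy is *admissible* if $E(x_\sigma^2)<\infty$, which is exactly the condition for a finite mean and variance. For a risk aversion $\omega>0$, the problem is
$$P(\omega):\qquad \text{maximize } E(x_\sigma)-\omega\operatorname{Var}(x_\sigma)\ \text{ over admissible } U. \tag{2.2}$$
An admissible strategy is *efficient* if no other one improves its mean or its variance without worsening the other. The *efficient frontier* is the set of mean-variance pairs of efficient strategies.

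## 3. Analytical Expressions for the Moments of the Exit Wealth

We begin with the coefficients of [5]. Set $\omega_T=\lambda_T=p_T$ and, for $t=T-1,\dots,0$,
$$H_t=E_t(\omega_{t+1}e_te_t'),\qquad a_t=H_t^{-1}E_t(\omega_{t+1}e_t),\qquad b_t=H_t^{-1}E_t(\lambda_{t+1}e_t), \tag{3.1}$$
$$\omega_t=p_t+(r_t^0)^2\big[E_t(\omega_{t+1})-a_t'H_ta_t\big],\qquad \lambda_t=p_t+r_t^0\big[E_t(\lambda_{t+1})-b_t'H_ta_t\big], \tag{3.2}$$
$$\theta_t=b_t'H_tb_t,\qquad \Theta=\sum_{t=0}^{T-1}E(\theta_t). \tag{3.3}$$
Along with them, define
$$\phi_t=r_t^0(1-a_t'e_t),\qquad Y_T=I_T,\qquad Y_t=I_t+\phi_tY_{t+1}. \tag{3.4}$$
Thus $Y_t=0$ on $\{\sigma<t\}$. On $\{\sigma\ge t\}$, $Y_t$ is the exit value of one unit invested at time $t$ under the rule $U_s=-r_s^0x_sa_s$.

**Lemma 3.1.** *Under (A1) and (A2), the recursion is well defined, each $H_t$ is positive definite, each $\omega_t$ is positive and bounded, and*
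$$E_t(Y_t)=\lambda_t,\qquad E_t(Y_t^2)=\omega_t,\qquad t=0,\dots,T. \tag{3.5}$$

*Proof.* The claims about $\omega_T$ and $Y_T$ follow from (A2). Suppose that the claims hold at $t+1$. Since $\lambda_{t+1}^2\le\omega_{t+1}$ by (3.5), both coefficients are bounded, so the expectations in (3.1) are finite. By (A1), the variables $1,e_t^1,\dots,e_t^n$ are linearly independent under the conditional law given $\mathcal F_t$. As $\omega_{t+1}>0$, it follows that $H_t$ is positive definite and $E_t(\omega_{t+1}\phi_t^2)>0$.

Now $I_tY_{t+1}=0$. Conditioning first on $\mathcal F_{t+1}$ and then expanding $\phi_t$ with the help of (3.1), we get
$$E_t(Y_t^2)=p_t+E_t(\omega_{t+1}\phi_t^2)=\omega_t,\qquad E_t(Y_t)=p_t+E_t(\lambda_{t+1}\phi_t)=\lambda_t .$$
Hence $\omega_t>0$, and $\omega_t\le p_t+(r_t^0)^2E_t(\omega_{t+1})$ is bounded. □

We now change variables. Put
$$v_t=U_t+r_t^0x_ta_t,\qquad\text{so that}\qquad x_{t+1}=\phi_tx_t+e_t'v_t. \tag{3.6}$$
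Any adapted sequence $v$ determines $x$ by the second equation and then $U$ by the first. So $U\mapsto v$ is a bijection of the adapted sequences. Write
$$\|v\|^2=\sum_{t=0}^{T-1}E(v_t'H_tv_t)\in[0,\infty],$$
and let $\langle\cdot,\cdot\rangle$ be the corresponding inner product on the sequences of finite norm.

**Theorem 3.2.** *Under (A1) and (A2), $\|b\|^2=\Theta<\infty$. A strategy is admissible if and only if $\|v\|<\infty$, and in that case*
$$E(x_\sigma)=\lambda_0x_0+\langle b,v\rangle,\qquad E(x_\sigma^2)=\omega_0x_0^2+\|v\|^2. \tag{3.7}$$

*Proof.* For any strategy, let $W_t=\sum_{s<t}I_sx_s+Y_tx_t$. Then $W_0=Y_0x_0$ and $W_T=x_\sigma$. By (3.4) and (3.6),
$$D_t:=W_{t+1}-W_t=Y_{t+1}(x_{t+1}-\phi_tx_t)=Y_{t+1}e_t'v_t .$$
Since $Y_{t+1}$ vanishes on $\{\sigma\le t\}$, we also have $W_tY_{t+1}=x_t\phi_tY_{t+1}^2$. By Lemma 3.1, $W_t$ and $D_t$ have finite second moments given $\mathcal F_t$, and
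$$E_t(D_t)=b_t'H_tv_t,\qquad E_t(D_t^2)=v_t'H_tv_t,\qquad E_t(W_tD_t)=x_tE_t(\omega_{t+1}\phi_te_t')v_t=0. \tag{3.8}$$
The last equality is the definition of $a_t$.

For $v=b$, the first two expressions in (3.8) both equal $\theta_t$. Thus $\theta_t^2\le\theta_t$, and $\|b\|^2=\Theta\le T$.

For general $v$, (3.8) gives $E_t(W_{t+1}^2)=E_t(W_t^2)+v_t'H_tv_t$. All terms are nonnegative, so we may take expectations and iterate over $t$. This proves the second identity in (3.7) as an identity in $[0,\infty]$, and with it the criterion for admissibility. If $\|v\|<\infty$, each $D_t$ is square integrable, and taking expectations in $x_\sigma=Y_0x_0+\sum_tD_t$ proves the first identity. □

## 4. Optimal Strategy and the Efficient Frontier of Problem $P(\omega)$

**Lemma 4.1.** *Under (A1) and (A2), $0\le\Theta<1$.*

*Proof.* Neither $b$ nor $\Theta$ depends on $x_0$, so we may take $x_0=0$ and $v=b$. By (3.7),
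$$E\big[(1-x_\sigma)^2\big]=1-2\Theta+\Theta=1-\Theta .$$
Hence $0\le\Theta\le1$. If $\Theta=1$, then $E[p_T(1-x_T)^2]=E[I_T(1-x_\sigma)^2]=0$, so $x_T=1$. But whenever $x_{t+1}$ is a nonzero constant, $U_t'\operatorname{Cov}_t(e_t)U_t=\operatorname{Var}_t(x_{t+1})=0$. Then $U_t=0$, and $x_t=x_{t+1}/r_t^0$ is again a nonzero constant. Descending to $t=0$ contradicts $x_0=0$. □

We can now prove the result of Zhang and Li. Its one-asset version is the case $n=1$.

**Theorem 4.2.** *Assume (A1) and (A2). For each $\omega>0$, problem $P(\omega)$ has a unique optimal strategy, given for $t=0,\dots,T-1$ by*
$$U_t^*=\frac{1+2\omega\lambda_0x_0}{2\omega(1-\Theta)}\,H_t^{-1}E_t(\lambda_{t+1}e_t)-H_t^{-1}E_t(\omega_{t+1}e_t)\,r_t^0x_t. \tag{4.1}$$
*If $\Theta>0$, the efficient frontier is*
$$\operatorname{Var}(x_\sigma)=\frac{1-\Theta}{\Theta}\left[E(x_\sigma)-\frac{\lambda_0x_0}{1-\Theta}\right]^2+\left(\omega_0-\frac{\lambda_0^2}{1-\Theta}\right)x_0^2,\qquad E(x_\sigma)\ge\frac{\lambda_0x_0}{1-\Theta}. \tag{4.2}$$
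*If $\Theta=0$, it is the single point with mean $\lambda_0x_0$ and variance $(\omega_0-\lambda_0^2)x_0^2$.*

*Proof.* Put $m=\lambda_0x_0/(1-\Theta)$ and $V=\omega_0x_0^2-(1-\Theta)m^2$. By Theorem 3.2, the admissible strategies correspond exactly to
$$v=(m+k)b+h,\qquad k\in\mathbb R,\quad \|h\|<\infty,\quad \langle b,h\rangle=0 .$$
(If $\Theta=0$, then $b=0$ and $k$ is immaterial.) By (3.7), the mean is $\lambda_0x_0+(m+k)\Theta$ and the second moment is $\omega_0x_0^2+(m+k)^2\Theta+\|h\|^2$. Therefore
$$E(x_\sigma)=m+\Theta k,\qquad \operatorname{Var}(x_\sigma)=V+\Theta(1-\Theta)k^2+\|h\|^2. \tag{4.3}$$
The objective of $P(\omega)$ is thus
$$m-\omega V+\Theta\big[k-\omega(1-\Theta)k^2\big]-\omega\|h\|^2 .$$
It is maximal exactly when $h=0$ and, if $\Theta>0$, $k=1/[2\omega(1-\Theta)]$. By (3.6), this is (4.1).

If $\Theta>0$, (4.3) shows that a strategy is efficient exactly when $h=0$ and $k\ge0$, and eliminating $k$ gives (4.2). If $\Theta=0$, every mean equals $m$ and the least variance is $V$. □

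*Remark 4.3.* The positivity of $\operatorname{Cov}_t(e_t)$, $p_T$, and $r_t^0$ was needed only to show that $H_t$ is invertible and $\Theta\ne1$. Without it, Theorem 4.2 still holds, by the same proof, whenever these two properties hold. That is, it holds whenever formula (4.1) makes sense.

*Remark 4.4.* Lemma 4.1 of [5] also asserts that $\Theta>0$ and $\omega_0-\lambda_0^2/(1-\Theta)>0$. Both quantities are nonnegative, the second because $V$ is a variance, but either can vanish. If $E_t(e_t)=0$ for all $t$, then $\omega_t$ and $\lambda_t$ are deterministic, $b=0$, and $\Theta=0$. If $p_T=1$, then $U=0$ is riskless and $V=0$. This is why Theorem 4.2 lists separately the case $\Theta=0$, in which (4.2) is undefined.

## 5. Extension to the Situation with a Market-Dependent Exit Time

Exit probabilities that depend on the state of a regime-switching market were studied by Wu et al. [18]. The argument above covers general dependence with no further calculation. Strategies remain adapted to the market filtration $(\mathcal F_t)$.

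**Theorem 5.1.** *Assume (A1). Let $\sigma$ be any random variable with values in $\{1,\dots,T\}$, and redefine $p_t=\Pr\{\sigma=t\mid\mathcal F_t\}$. If $p_T>0$ almost surely, then the conclusions of Theorem 4.2 hold with these $p_t$ in the recursion (3.1)–(3.3).*

*Proof.* Assumption (A2) entered Sections 3 and 4 only through $E_t(I_t)=p_t\in[0,1]$ and $p_T>0$, and these remain true. □

## 6. Numerical Example

The following numbers are chosen so that they can be checked by hand. Let $n=1$, $T=2$, $x_0=1$, $r_0^0=1$, $r_1^0=2$, and let the exit time be independent of the market with $p_1=p_2=1/2$. The excess returns take the values $\pm1$, with $E(e_0)=0$. The conditional mean $\mu=E_1(e_1)$ is $1/2$ if $e_0=1$ and $0$ if $e_0=-1$.

The recursion gives $a_1=b_1=\mu$, $\omega_1=5/2-2\mu^2$, and $\lambda_1=3/2-\mu^2$, and then
$$a_0=-\tfrac19,\qquad b_0=-\tfrac1{18},\qquad \omega_0=\tfrac{20}9,\qquad \lambda_0=\tfrac{49}{36},\qquad \Theta=\tfrac5{72}.$$
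With $\gamma=(98+36/\omega)/67$, the optimal strategy is $U_0^*=(2-\gamma)/18$ and $U_1^*=\mu(\gamma-2x_1)$. The frontier is
$$\operatorname{Var}(x_\sigma)=\tfrac{67}{5}\left[E(x_\sigma)-\tfrac{98}{67}\right]^2+\tfrac{31}{134},\qquad E(x_\sigma)\ge\tfrac{98}{67}. \tag{6.1}$$

For $\omega=1$ we get $U^*=0$. The exit wealth is then $1$ or $2$ with equal probabilities, and its mean $3/2$ and variance $1/4$ do satisfy (6.1). For every other $\omega$, the investor trades in the first period although $E(e_0)=0$, because $e_0$ predicts the next return.

## 7. Conclusion

Under (A1) and (A2), the coefficients $\lambda_t$ and $\omega_t$ of Zhang and Li are the first two conditional moments of $Y_t$. In the variables (3.6), the mean of the exit wealth is affine and its second moment is a constant plus a squared norm. The optimal strategy, its uniqueness, and the efficient frontier all follow from these two identities. The same argument applies to a market-dependent exit time, provided that the conditional probability of reaching the last date is almost surely positive.
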